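# Target assignment for robotic networks: optimal randomized monotonic algorithms in sparse environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ mobile agents must occupy distinct targets among $m\ge n$ known locations in $[0,\ell]^d$, $d\ge2$. The cube is sparse relative to the communication range. For $m=n$, Smith and Bullo showed that a natural class of deterministic algorithms needs time of order $L=\ell m^{(d-1)/d}$. We determine how much randomization can gain. Suppose that $k\ge1$ agents are left over when each agent picks its nearest target, and let $h=m-n+k$. The agents know $n$ and share a clock and random bits. Among algorithms that never vacate an occupied target, the optimal worst-case expected time is $\Theta(\ell+\frac Lh(1+h^{1/d}/k))$. If, in addition, agents communicate only while standing on targets, it is $\Theta(\ell+\frac Lh(\log 2k+h^{1/d}/k))$. In particular, with $s$ spare targets the worst case over all $k$ is $\Theta(\ell(m/(s+1))^{(d-1)/d})$ in both classes.

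## I. Introduction

Consider $n$ robots with short-range radios and a common map of $m\ge n$ targets. Each robot must end up at a target of its own. If all robots may first travel to a meeting point, the task takes time proportional to the diameter of the environment. The problem is harder when a target must stay occupied once it has been reached, as in a surveillance mission. The robots that find their nearest target taken must then locate the vacancies by themselves.

Smith and Bullo [1] studied this problem in $[0,\ell]^d$ with communication range $r$ and $\ell\ge(1+\epsilon)rm^{1/d}$. For $m=n$, they showed that the optimal worst-case time in their *assignment-based motion* class has order
$$L:=\ell\,m^{(d-1)/d},$$
the worst-case length of a tour of the targets. They noted that the same holds for $m=Cn$. In [2] they treated deterministic *monotonic* algorithms in the plane, in both sparse and dense environments. Yu, Chung and Voulgaris [3] later studied the total distance traveled. The lower bound of [1] concerns deterministic algorithms and an instance with a single displaced robot. It leaves open what can be gained from several displaced robots, or from random search when there are spare targets.

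A robot that stays at the first vacancy it visits is lost to the search. The closest work on this effect is by Cooper, Klasing and Radzik [4], [5], whose agents die at faulty nodes of a known graph. In [5] each such death repairs the fault, and optimal deterministic bounds are given when there are at most half as many faults as agents. Target assignment lies outside that regime. There are at least as many vacancies as searchers, so the team shrinks to a single agent before the task is finished.

In this paper we find the optimal completion time in sparse environments with $d\ge2$, for agents that know $n$ and share a clock and random bits. Let $k\ge1$ agents be left over after the greedy choice of nearest targets, so that $h=m-n+k$ targets are vacant. We consider monotonic algorithms, and the subclass of *committed* algorithms, whose agents communicate only while standing on targets. The following orders are tight. The deterministic column, which is elementary, assumes $h\le(1-\gamma)m$ for a fixed $\gamma>0$.

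| | Deterministic | Randomized |
|---|---|---|
| Monotonic | $\ell+\dfrac Lk$ | $\ell+\dfrac Lh\Big(1+\dfrac{h^{1/d}}k\Big)$ |
| Committed | $L$ | $\ell+\dfrac Lh\Big(\log 2k+\dfrac{h^{1/d}}k\Big)$ |

Thus the bound $\Omega(L)$ survives randomization exactly when $h=O(1)$. For $m=n$ and $k\le n/2$, a deterministic committed team is no faster than one agent, whereas a randomized team needs only $\Theta(\ell+L\log(2k)/k)$.

Section IV defines the two classes and proves the lower bounds. Section V gives matching algorithms, chiefly the committed algorithm HALVING ASSIGNMENT. Our algorithms keep the greedy initialization of [1]. They let unassigned agents wait and revisit occupied targets, so they are monotonic but lie outside the assignment-based motion class.

## II. Background

### A. Notation

Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$, unless stated otherwise. A *$p$-sample* of a finite set contains each element independently with probability $p$. Different samples are independent.

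### B. Tail bounds

Let $Z$ be binomial with mean at most $\lambda$. We use the standard bounds
$$\Pr(|Z-\mathbb EZ|\ge a)\le2e^{-a^2/(3\lambda)}\quad(0<a\le\lambda),\tag{1}$$
$$\Pr(Z\ge a)\le\lambda^a/a!\quad(a\in\mathbb N).\tag{2}$$

### C. Space-filling curves

There is a surjection $\varphi:\mathbb R/\mathbb Z\to[0,\ell]^d$ with $\|\varphi(a)-\varphi(b)\|=O(\ell|a-b|^{1/d})$. An example is the Hilbert curve traversed forward and then backward. The use of such curves to construct short tours is analyzed by Platzman and Bartholdi [6].

## III. Problem formulation

Fix $d\ge2$ and $\epsilon>0$. The set $Q\subset[0,\ell]^d$ consists of $m\ge n$ distinct targets. Throughout we assume
$$\ell\ge(1+\epsilon)\,r\,m^{1/d}.$$
Each agent is a point that moves at speed at most $1$. It has a unique identifier (UID) of $O(\log m)$ bits, and it knows $Q$, $\ell$, $n$, the time and its own position. Communication rounds occur at the multiples of some $t_{\max}\le r$. In each round an agent may broadcast $O(\log m)$ bits to all agents within distance $r$. As in [1], computation takes no time.

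A randomized algorithm has a shared random string, which is independent of the instance. The *completion time* $T$ is the first time after which the agents remain at distinct targets.

With a fixed rule for ties, let $n-k$ be the number of targets that are nearest to some agent at time $0$, and put $h:=m-n+k$. If $k=0$, the greedy choice finishes in time $O(\ell)$, so we assume $1\le k\le n-1$. The *time complexity* of an algorithm is the supremum of $\mathbb ET$ over all instances with the given $n$, $m$ and $k$. Our algorithms are not told $k$. Our lower bounds hold even if $k$ is known and messages have unbounded length.

## IV. Monotonic and committed algorithms with lower bound analysis

### A. The two classes

**Definition 4.1 (Monotonic and committed algorithms).** An algorithm is *monotonic* if, whenever a target is occupied, one of the agents located there remains there forever. It is *committed* if, in addition, agents send and receive messages only while located at targets.

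The first notion is that of [2], with randomization allowed. Under a monotonic algorithm, an agent can test a target by listening from nearby. Under a committed algorithm, it can test an isolated target only by going there, and if the target is vacant then some agent must stay.

### B. Lower bounds on task complexity

**Theorem 4.2 (Lower bounds).** *Let $m$ be sufficiently large in terms of $d$ and $\epsilon$.*

1. *Every randomized monotonic algorithm has time complexity $\Omega(\ell+\frac Lh(1+h^{1/d}/k))$.*
2. *Every randomized committed algorithm has time complexity $\Omega(\ell+\frac Lh(\log2k+h^{1/d}/k))$.*
3. *If $h\le(1-\gamma)m$, then deterministic monotonic and committed algorithms have time complexity $\Omega(\ell+\gamma L/k)$ and $\Omega(\gamma L)$, respectively.*

*Proof.* Place one target at a corner of the cube and the others within distance $\ell/4$ of the opposite corner. Start $k+1$ agents within distance $\ell/8$ of the first corner, and the rest on distinct targets of the far group. Some agent must travel at least $\ell$, so the time complexity is at least $\ell$.

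It therefore suffices to bound $\ell+\mathbb ET$ from below by each remaining term separately. If $h\ge m/8^d$, the expressions in parts 1 and 2 are $O(\ell)$. For those parts we assume $h<m/8^d$.

*Lattice instances.* Let $w=\lceil m^{1/d}\rceil$ and $\sigma=\ell/w$. Then $m\sigma\ge L/2$, and $\sigma>r$ for large $m$. Divide the cube into $w^d$ subcubes. Put targets at the centers of $m$ of them, including a corner block of $(w-1)^d$.

Fix a target $q_*$, and let $V\subseteq Q\setminus\{q_*\}$ have $h$ elements. Start one *resident* on each target outside $V$. Start $k$ *searchers* at distance $r/4$ from $q_*$. The residents receive the UIDs $k+1,\dots,n$ in uniformly random order. By monotonicity they never move, and no two of them can communicate.

A target is *seen* when a searcher first comes within distance $r$ of it. List the targets other than $q_*$ in the order seen. Break ties, and append unseen targets, by a fixed rule. Once the random string is fixed, each entry of the list is determined by the occupancy and the resident UIDs of $q_*$ and the earlier entries.

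For $b\le w$, group the subcubes into cells of side $b\sigma$. A path of length $t$ sees targets in $O(1+t/(b\sigma))$ cells. Hence the number of cells seen by time $T$ is
$$O\big(k(\ell+T)/(b\sigma)\big).\tag{3}$$

*Clustered vacancies.* Take $b=\lceil h^{1/d}\rceil\le w/4$. There are $S=\Omega(m/h)$ cells that contain $b^d$ targets and avoid $q_*$. Choose one of them uniformly, and let $V$ consist of $h$ of its targets.

Until this cell is seen, it is equally likely to be any of the unseen candidates. Its rank among the $S$ candidates, in the order seen, is therefore uniform. It must be seen by time $T$, so (3) gives
$$\ell+\mathbb ET=\Omega(Sb\sigma/k)=\Omega\big(Lh^{1/d-1}/k\big).$$

*Scattered vacancies.* Now let $V$ be a uniformly random $h$-subset of $Q\setminus\{q_*\}$. Given the earlier entries of the list, the remaining vacancies form a uniform subset of the remaining targets. Thus the vacancies occupy uniformly random positions in the list. Let $G_i$ count the resident targets that are preceded by exactly $i-1$ vacancies. Then
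$$\mathbb EG_i=\frac{m-1-h}{h+1}\ge\frac m{4h}\qquad(1\le i\le k).$$
At least $G_1+\dots+G_k$ targets are seen by time $T$. Applying (3) with $b=1$ gives $\ell+\mathbb ET=\Omega(L/h)$. This proves part 1.

*Committed algorithms.* List the targets instead in the order in which searchers first *visit* them. An unvisited target cannot influence a committed searcher, so $\mathbb EG_i$ is unchanged. Each visited target of $V$ keeps one searcher forever. Call the other searchers *active*.

If a target counted by $G_i$, $i\le k$, is first visited at time $t$, give the interval $[t,t+\sigma)$ the weight $1/(k-i+1)$. Throughout this interval the visiting searcher is active and reaches no other target, and at most $k-i+1$ searchers are active. So at an instant with $j$ active searchers, at most $j$ intervals are in progress, each of weight at most $1/j$. None is in progress after time $T$. Integrating over time gives
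$$T\ge\sigma\sum_{i=1}^k\frac{G_i}{k-i+1}.\tag{4}$$
Hence $\mathbb ET=\Omega((L/h)\log2k)$, which together with part 1 proves part 2.

*Deterministic algorithms.* Here we may choose $V$ and the UIDs as the list unfolds. Note that $n-k=m-h\ge\gamma m$. For a monotonic algorithm, put residents on the first $n-k-1$ targets seen, and apply (3) with $b=1$. For a committed algorithm, leave the first $k-1$ visited targets vacant and put residents on the next $n-k-1$. Then (4) gives $\ell+T\ge\sigma(n-k)$. ∎

**Remark 4.3 (Assignment-based motion).** Part 1 uses monotonicity only to keep the residents in place. Under the conflict rule of [1], the residents never lose a conflict. So part 1 also applies to randomized versions of the assignment-based motion class.

## V. The HALVING ASSIGNMENT algorithm

The difficulty for a committed team is that it may spend almost all its members on vacancies that are easy to find, leaving the last agent a long search. We avoid this by confining the team to an arc of a tour. The team repeatedly cuts the arc into two parts with nearly equal numbers of vacancies, and it keeps a *random* part for later. Both the number of vacancies and the expected length then halve, so the expected length per vacancy stays bounded. The cuts are found by sampling, as in the selection algorithm of Floyd and Rivest [7].

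### A. The ring and the subroutines

Write the targets as $q_i=\varphi(a_i)$ with $0\le a_1<\dots<a_m<1$, and put $a_{m+1}=a_1+1$. This orders $Q$ as a ring. Give $q_i$ the weight
$$\omega_i=\tfrac12(a_{i+1}-a_i+1/m).$$
The weights sum to $1$. An *arc* $A$ is a sequence of consecutive targets. We write $\mu(A)$ for its weight and set $D(A)=\ell\mu(A)^{1/d}$.

The *cost* of a forward hop from $q_i$ to $q_j$ is $\ell(\omega_i+\dots+\omega_{j-1})^{1/d}$. For $X\subseteq A$, let $P(X)$ be the total cost of the hops between successive elements of $X$.

Given $V\subseteq Q$ with $|V|=h$, an element $x\in V$ and $1\le\nu\le h$, let $A(x,\nu)$ be the longest arc that starts at $x$ and contains exactly $\nu$ elements of $V$.

**Lemma 5.1 (Ring properties).** *Let $A$ be a nonempty arc.*

1. *A hop of cost $c$, including the wait for a communication round, takes time $O(c)$. Also $t_{\max}+\operatorname{diam}A=O(D(A))$.*
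2. *For $X\subseteq A$, we have $P(X)\le D(A)|X|^{1-1/d}\le2L\mu(A)$. For a $p$-sample $X$ of $A$, we have $\mathbb EP(X)\le2L\mu(A)p^{1-1/d}$.*
3. *If $x$ is uniform in $V$ and $\nu$ is independent of $x$, then $\mathbb E\mu(A(x,\nu))=\mathbb E\nu/h$.*

*Proof.* Part 1 follows from Section II-C, together with $\omega_i\ge1/(2m)$ and $t_{\max}\le\ell m^{-1/d}$. Part 2 follows from the inequalities of Hölder and Jensen, since $|A|\le2m\mu(A)$. For part 3, fix $\nu$. Each target lies in exactly $\nu$ of the $h$ arcs $A(x,\nu)$. ∎

Agents time their arrivals at targets to coincide with communication rounds. In transit they avoid all other targets, which is possible by arbitrarily small detours because $d\ge2$. When a group reaches a vacant target, its member with the largest UID *settles* there for good. A *convoy* is a group that visits a list of targets in order, until the list ends or all its members have settled.

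The following subroutine adapts the method of [4], [5], in which unfinished work is repeatedly redistributed among the surviving agents.

> **CLEAR$(X,g,R)$**, for a subset $X$ of an arc $A$, a real $g\ge2$ and $R\in\mathbb N$.
>
> 1. If $X$ is empty, stop. Otherwise go to its first target, the *hub*. If $|X|=1$, stop.
> 2. Lay $X$ out on $[0,P(X)]$ by cumulative cost. Partition this segment into $\lfloor g/2\rfloor$ equal *pending* intervals.
> 3. Perform $R$ passes. In a pass with $u>0$ pending intervals, bisect each one. Send $\lfloor g/(2u)\rfloor$ agents as a convoy through each half and back to the hub. A half remains pending if nobody returns from it.
>
> The call *fails* if a pass cannot be staffed, if it has $2u>g$, or if an interval is pending at the end.

Pass $i$ is allotted a fixed time $O(D(A)+2^{-i}P(X)/g)$, which suffices by Lemma 5.1.

**Lemma 5.2 (Clearing).** *After the hub is reached, CLEAR takes time $O(P(X)/g+R\,D(A))$. Suppose that it starts with at least $2g$ agents and that $X$ has $f\le g^{1-1/R}/4$ vacancies. Then it does not fail, and it fills all of them.*

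*Proof.* The time bound is the sum of the allotments. At least $2g-f\ge g$ agents are always available. If $2u\le g$, each half that remains pending has absorbed at least $g/(4u)$ agents. So at most $4fu/g\le ug^{-1/R}$ halves remain pending. Thus $2u\le g$ persists, and after $R$ passes $u\le1/2$, which means $u=0$. ∎

**SURVEY$(X,g)$** is CLEAR$(X,g,4)$ with reports. Occupants tell their visitors whether they settled during this survey. After each pass, every returning convoy announces the targets of its interval that were so filled, one per communication round. A successful survey thus reveals all $f$ vacancies of $X$ to the group. Any survey takes time
$$O\big(P(X)/g+D(A)+f\,t_{\max}\big).\tag{5}$$
Successive surveys will use nested arcs, so (5) also covers the trip to the next hub.

### B. Description of the algorithm

We use two sufficiently large constants: first $K=K(d)$, and then $k_0=k_0(d,K)$.

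**Initialization.** Each agent goes to its nearest target and settles there if it can. After a fixed time $O(\ell)$, the remaining agents go to $q_1$ and count themselves. They form the *team*. If $q_1$ was vacant, both $k$ and $h$ drop by one. This either finishes the task or changes our bounds by a constant factor.

From now on, $k$ is the size of the team at this moment and $V$ is the set of targets vacant at this moment. The team knows $h=|V|=m-n+k$. It proceeds as follows.

- **(a)** If $k<k_0$ or $h\ge k^{2d}$: run ANCHOR, then travel around the ring from $x$ as a convoy.
- **(b)** If $k\ge k_0$ and $k^{5/4}<h<k^{2d}$: run ANCHOR, ZOOM and HALVE.
- **(c)** If $k\ge k_0$ and $h\le k^{5/4}$: run HALVE with $A_0=Q$ and $N=h$.

> **ANCHOR.** Repeat the following trial until $X$ meets $V$. Draw a $(1/h)$-sample $X$ of $Q$. If $k\ge k_0$, run SURVEY$(X,k/4)$. If $k<k_0$ or the survey fails, visit $X$ as one convoy.
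>
> After the last trial, choose $x$ uniformly from $X\cap V$.

For the next stage put
$$p_i=2^i/h,\qquad B_i=\lceil20d\cdot2^{i/(4d)}\rceil,\qquad M_i=B_i/p_i.$$
We have $M_0\ge2k$ and $1/2\le M_{i+1}/M_i\le0.6$. Let $I$ be the last index with $M_I\ge2k$, so that $M_I<4k$.

In case (b), the identity $2^I=hB_I/M_I$ gives $k^{1/4}\le2^I\le k^{2d-1}B_I$. Since $B_I^{4d}=O(2^I)$, it follows that $B_I=O(k^{1/2})$. Hence $p_I=B_I/M_I<1$. Consequently $2^I<h$, $I=O(\log k)$ and $B_I=O(m^{1/(4d)})$.

> **ZOOM.** Let $Z_{-1}$ be the whole ring, starting at $x$. For $i=0,\dots,I$:
>
> 1. Draw a $p_i$-sample $X_i$ of $Q$ and run SURVEY$(X_i\cap Z_{i-1},k/4)$. If it fails, abandon the remaining stages and travel around the ring as a convoy.
> 2. If $X_i\cap Z_{i-1}$ contains at least $B_i$ elements of $V\setminus\{x\}$, let $Z_i$ be the part of $Z_{i-1}$ before the $B_i$-th of them. Otherwise let $Z_i=Z_{i-1}$.
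>
> Output $A_0=Z_I$ and $N=M_I$.

The team can perform line 2 because it remembers which elements of $V$ were filled earlier.

In both cases (b) and (c) we have $k\le N\le\min\{h,k^{5/4}\}$. Put
$$N_t=2^{-t}N,\qquad\rho_t=N_t^{1/d-1},\qquad\delta_t=N_t^{-1/(4d)}.$$

> **HALVE.** For $t=0,1,\dots$, while $N_t\ge K$, perform *step $t$*, which consists of lines 1–3. Then perform line 4.
>
> 1. Draw a $\rho_t$-sample $X$ of $A_t$, and call its vacancies *markers*. Run SURVEY$(X,\min\{k,N_t\}/16)$. If it fails, or if the number of markers is outside $[2,2N_t^{1/d}]$, go to line 4.
> 2. Cut $A_t$ into two arcs whose marker counts differ by at most one. A fair coin selects one of them as $A_{t+1}$.
> 3. Cut the other arc into at most $5/\delta_t$ arcs, called *blocks*. Each block has at most $\delta_tN_t^{1/d}$ markers, and it either is a single target or has weight at most $\delta_t\mu(A_t)$. While the team has more than $N_t/4$ agents and untreated blocks remain, perform a *batch*. A batch treats the next $\lfloor1/(200\delta_t)\rfloor$ blocks, or all that remain, in parallel. With $g=16\delta_tN_t$, each block receives $\lceil2g\rceil$ agents, who run CLEAR$(\text{block},g,\lceil\log_2g\rceil)$. The survivors rejoin the team at the hub of the survey.
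> 4. With $A_t$ the last arc defined, visit $A_t,\ A_{t-1}\setminus A_t,\ \dots,\ A_0\setminus A_1,\ Q\setminus A_0$ in this order, as one convoy.

The blocks in line 3 are formed greedily. A block stopped by the weight limit exceeds that limit together with the next target, so there are at most $2/\delta_t$ such blocks. The arc has at most $N_t^{1/d}+1$ markers, so at most $2/\delta_t$ blocks are stopped by the marker limit. In particular, each step has $O(1)$ batches.

### C. Correctness of HALVING ASSIGNMENT

**Theorem 5.3 (Correctness).** *HALVING ASSIGNMENT is committed, and it completes the assignment with probability one.*

*Proof.* Settled agents never move, and all messages are exchanged at targets. Each trial of ANCHOR meets $V$ with probability at least $1-1/e$. Every branch then ends with a convoy through all targets, and there are always at least as many vacancies as unsettled agents. ∎

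We next show that the current arc normally has room for the whole team. Let $j_t$ be the team size, and $\nu_t$ the number of vacancies in $A_t$, at the start of step $t$. We say that HALVE has a *good start* if
$$3k/4\le j_0\le\nu_0\quad\text{and}\quad|\nu_0-N|\le0.02N.$$
This always holds in case (c). Step $t$ is *regular* if every subarc $J$ of $A_t$ satisfies
$$\big|\rho_t^{-1}\,\#\{\text{markers in }J\}-\#\{\text{vacancies in }J\}\big|\le\delta_tN_t,$$
where vacancies are counted at the start of the step.

**Lemma 5.4 (HALVE properties).** *Suppose that the start is good and that steps $0,\dots,t-1$ are regular. Then none of these steps jumps to line 4, every batch in them succeeds, and:*

1. $0.9N_t\le\nu_t\le1.1N_t$;
2. $j_t\le\nu_t$;
3. $j_t\ge\min\{k,N_t\}/8$.

*Given any such history with $N_t\ge K$, step $t$ is irregular with probability at most $N_t^{-2}$.*

*Proof.* The three properties hold for $t=0$. Assume that they hold up to $t$, and let step $t$ be regular.

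The number of markers lies between $0.8N_t^{1/d}$ and $1.2N_t^{1/d}$, so it is at most $2N_t^{1/2}$. The survey has parameter $g\ge N_t^{4/5}/16$, because $N_t\le k^{5/4}$. Thus $g^{3/4}/4\ge N_t^{3/5}/32\ge2N_t^{1/2}$. By property 3 and Lemma 5.2, the survey succeeds.

By regularity, each block has at most $2\delta_tN_t$ vacancies. This is one eighth of the parameter of its call to CLEAR, so the call succeeds by Lemma 5.2. A batch needs at most $N_t/5$ agents, and it settles at most $N_t/100$ of them.

For property 1, apply regularity to $A_t$ and to its two parts. Before the survey, each part has a number of vacancies within $\frac32\delta_tN_t+\frac1{2\rho_t}\le2\delta_tN_t$ of $\nu_t/2$. The survey fills at most $\delta_tN_t$ of them. Hence
$$|\nu_{t+1}/N_{t+1}-\nu_t/N_t|\le6\delta_t.$$
The sum of $6\delta_t$ over all steps is $O(K^{-1/(4d)})$, which is below $0.08$ for large $K$.

For property 2, there are two ways in which line 3 can end. If the team has become small, then $j_{t+1}\le N_t/4\le\nu_{t+1}$. Otherwise all of $A_t\setminus A_{t+1}$ has been filled, and so $\nu_{t+1}-j_{t+1}=\nu_t-j_t\ge0$.

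For property 3, the surveys from any step $u$ onward settle at most $\sum_{i\ge u}2N_i^{1/2}\le7N_u^{1/2}$ agents. If no batch has occurred, then $j_{t+1}\ge3k/4-7k^{5/8}\ge k/8$. If the latest batch occurred in step $u$, then
$$j_{t+1}\ge N_u/4-N_u/100-7N_u^{1/2}\ge N_u/8.$$
This completes the induction.

Finally, the subarcs of $A_t$ determine at most $(1.1N_t)^2$ nonempty sets of vacancies. Apply (1) to each, with $\lambda=1.1N_t^{1/d}$ and $a=N_t^{3/(4d)}$. The probability of an irregular step is at most $3N_t^2\exp(-N_t^{1/(2d)}/4)\le N_t^{-2}$. ∎

### D. Time complexity for HALVING ASSIGNMENT

We bound the three stages in turn. Write $U:=\ell+Lh^{1/d-1}/k$.

**Lemma 5.5 (ANCHOR).** *ANCHOR takes expected time $O(U)$, and $x$ is uniform in $V$. For $a\in\mathbb N$, it settles $a$ or more agents with probability at most $2/a!$.*

*Proof.* We regard $x$ as defined by the samples even if the team runs out. It is uniform by symmetry. The trials are independent, and their expected number is less than $2$. In each trial, $f=|X\cap V|$ is binomial with mean $1$. The last claim therefore follows from (2).

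By Lemma 5.1, $\mathbb EP(X)=O(Lh^{1/d-1})$. This gives the time bound for $k<k_0$. For $k\ge k_0$, it shows by (5) that a survey takes expected time $O(U)$. The convoy is needed only on the event $F=\{f>(k/4)^{3/4}/4\}$, and $\Pr(F)\le k^{-d}$ by (2). By Hölder's inequality,
$$\mathbb E[P(X)\mathbf 1_F]\le\ell\,(\mathbb E|X|)^{1-1/d}\Pr(F)^{1/d}\le Lh^{1/d-1}/k.\qquad∎$$

The arcs $Z_i$ are determined by $x$ and the samples. We regard them as defined even if ZOOM is abandoned.

**Lemma 5.6 (ZOOM).** *In case (b):*

1. *$\mathbb E|Z_I\cap V|\le N$ and $\mathbb E\mu(Z_I)\le N/h$;*
2. *the surveys of ZOOM take expected time $O(U)$;*
3. *with probability at least $1-1/h$, they all succeed and HALVE has a good start.*

*Proof.* Number the elements of $V\setminus\{x\}$ in ring order from $x$. Their memberships in $X_i$ form a Bernoulli$(p_i)$ sequence that is independent of $x$. Extend it to an infinite sequence, and let $\tau_i$ be the position of its $B_i$-th success. Then $\mathbb E\tau_i=M_i$ and
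$$Z_i=A\big(x,\min\{h,\tau_0,\dots,\tau_i\}\big).$$
So $\mathbb E|Z_i\cap V|\le M_i$, and Lemma 5.1 gives $\mathbb E\mu(Z_i)\le M_i/h=B_i2^{-i}$. This proves part 1.

By (5) and Jensen's inequality, survey $i$ takes expected time
$$O\Big(\frac{Lh^{1/d-1}}k\,2^{-3i/(4d)}+\ell\,2^{-i/(2d)}+B_it_{\max}\Big).$$
Summing over $i$ proves part 2, since $\sum_iB_i=O(m^{1/d})$ and $t_{\max}\le\ell m^{-1/d}$.

For part 3 we use the following estimates.

- If $2^i\le k^{1/8}$, then (2) gives $\Pr(\tau_i\le4k)\le(4k^{-1/8})^{20d}$.
- If $2^i>k^{1/8}$, which includes $i=I$, then $B_i\ge k^{1/(32d)}$. By (1), $|\tau_i-M_i|\le0.01M_i$ except with probability $\exp(-k^{\Omega(1)})$.
- For each $i$, (1) gives $\tau_i\le k^{0.1}M_i$ except with probability $\exp(-k^{\Omega(1)})$.
- Given the last bound for $i-1$, the binomial variable $|X_i\cap Z_{i-1}\cap V|$ has mean at most $2k^{0.1}B_{i-1}=O(k^{0.6})$. For $i=0$ its mean is $1$. By (1), it is at most $k^{0.7}$ except with probability $\exp(-k^{\Omega(1)})$. By Lemma 5.5, the same bound holds for the number of agents settled by ANCHOR.

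The total exceptional probability is $O(k^{-5d/2}\log k)$, which for $k\ge k_0$ is at most $k^{-2d}<1/h$. Outside the exceptional event, at most $(I+2)k^{0.7}\le0.01k$ agents settle, and all surveys succeed by Lemma 5.2. Moreover $|Z_I\cap V|$ is within $0.01N$ of $N$, because $M_i\ge N$ and $h>4k>N$. Since $N\ge2k$, the start is good. ∎

**Lemma 5.7 (HALVE).** *Conditional on the state at its start, HALVE takes expected time*
$$O\Big(\ell+\frac{\ell\,\nu_0}N+\frac{L\mu(A_0)}N\log2k\Big),$$
*plus $O(L)$ if the start is not good.*

*Proof.* Set $\mu(A_t)=\nu_t=0$ if $A_t$ is never defined. Whether or not the steps are regular, the fair coins give
$$\mathbb E\mu(A_t)\le2^{-t}\mu(A_0),\qquad\mathbb E\nu_t\le2^{-t}\nu_0.\tag{6}$$
By Jensen's inequality, $\sum_t\mathbb ED(A_t)=O(\ell)$.

We have $\rho_t^{1-1/d}\le N_t^{-1/4}$ and $\min\{k,N_t\}\ge N_t^{4/5}$. By (5) and Lemma 5.1, the survey of step $t$ takes conditional expected time
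$$O\big(L\mu(A_t)/N_t+D(A_t)+\rho_t\nu_tt_{\max}\big).\tag{7}$$
By Lemma 5.2, a batch takes time
$$O\Big(\frac{L\delta_t\mu(A_t)}{\delta_tN_t}+D(A_t)\big(1+\delta_t^{1/d}\log N_t\big)\Big).$$
Since $\delta_t^{1/d}\log N_t=O(1)$ and there are $O(1)$ batches, (7) bounds the whole step.

By (6), the first term of (7) has expectation $O(L\mu(A_0)/N)$ in each of the $O(\log2k)$ steps. The expectations of the last term sum to at most
$$t_{\max}\frac{\nu_0}N\sum_tN_t^{1/d}=O(\ell\nu_0/N),$$
because $N\le m$.

It remains to bound line 4. The trips between its arcs take time $O(\ell+\sum_tD(A_t))$. Visiting arcs of total weight $\mu$ takes time $O(L\mu)$, which is always $O(L)$.

Suppose now that the start is good. Let $\bar t$ be the first index with $N_{\bar t}<K$. Let $t^*$ be the first irregular step, or $\bar t$ if there is none. By Lemma 5.4, $j_{t^*}\le\nu_{t^*}$. From that step onward, agents settle only inside $A_{t^*}$ until the convoy has covered this arc. So the task is finished once $A_{t^*}$ has been covered. By (6) and Lemma 5.4,
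$$\mathbb E\mu(A_{t^*})\le\mu(A_0)\Big(2^{-\bar t}+\sum_{t<\bar t}2^{-t}N_t^{-2}\Big)=O\big(\mu(A_0)/N\big).\qquad∎$$

**Theorem 5.8 (Time complexity for HALVING ASSIGNMENT).** *In the model of Section III, HALVING ASSIGNMENT has time complexity*
$$O\Big(\ell+\frac Lh\Big(\log2k+\frac{h^{1/d}}k\Big)\Big).$$
*It is therefore asymptotically optimal among randomized committed algorithms, uniformly in $n$ and $k$.*

*Proof.* The initialization takes time $O(\ell)$, and ANCHOR takes expected time $O(U)$.

In case (a), the task is finished once the convoy has covered $A(x,k)$. By Lemma 5.1, this takes expected time $O(\ell+Lk/h)$. This is $O(U)$, because $k<k_0$ or $k^2\le h^{1/d}$.

In case (c), apply Lemma 5.7 with $\mu(A_0)=1$ and $\nu_0=N=h$.

In case (b), average the bound of Lemma 5.7 using Lemma 5.6. A failed survey in ZOOM, or a start that is not good, costs an extra $O(L)$ and has probability at most $1/h$. The total is $O(U+(L/h)\log2k)$.

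Optimality follows from Theorem 4.2. ∎

### E. The other three bounds

**Theorem 5.9 (Remaining upper bounds).** *In the model of Section III, there exist:*

1. *a deterministic committed algorithm with time complexity $O(L)$;*
2. *a deterministic monotonic algorithm with time complexity $O(\ell+L/k)$;*
3. *a randomized monotonic algorithm with time complexity $O(\ell+\frac Lh(1+h^{1/d}/k))$.*

*Proof.* All three algorithms use the initialization above. For part 1, the team travels around the ring as a convoy.

A monotonic team can *inspect* a subset $X$ of an arc $A$ without losing members. It divides $[0,P(X)]$ into $k$ equal parts. Each agent listens near the targets of one part, returns to a meeting point near the start of $A$, and announces how many vacancies it found. This takes time $O(P(X)/k+D(A))$.

If at least $k$ vacancies were found, the team allots its members to the parts according to these counts and sends them out as convoys. This finishes the task within the same time bound. Taking $X=Q$ proves part 2.

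For part 3, inspect $(1/h)$-samples of $Q$ until one contains a vacancy. Announce the vacancies of that sample, and choose $x$ uniformly among them. This takes expected time $O(U)$, and $x$ is uniform in $V$.

Then, for $i=0,1,\dots$, inspect the longest arc that starts at $x$ and has weight at most $2^ik/h$, skipping empty arcs. Stop when the arc contains at least $k$ vacancies. The last index satisfies
$$2^ik/h\le\max\{k/h,\ 2\mu(A(x,k))\}\le2.$$
Summing two geometric series bounds the time by $O(\ell+L/h+L\mu(A(x,k))/k)$. By Lemma 5.1, its expectation is $O(\ell+L/h)$. ∎

### F. Communication complexity

Each message contains a UID and a constant number of target indices, counts and stage labels. It therefore has $O(\log m)$ bits. An occupant reports when it settled by giving the label of that operation. Agents at a hub hear one another's UIDs and share the random string, so they all compute the same division of work. The only long reports are lists of sampled vacancies, and the time to transmit them is included in the bounds above.

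### G. The case of spare targets

**Corollary 5.10 (Spare targets).** *In the model of Section III, let $n\ge2$ and $m=n+s$, with $m$ sufficiently large. Over all target and agent positions, the optimal worst-case expected completion time of randomized monotonic algorithms is*
$$\Theta\Big(\ell\Big(\frac m{s+1}\Big)^{(d-1)/d}\Big).$$
*The same holds for randomized committed algorithms.*

*Proof.* For the lower bound, take $k=1$ in Theorem 4.2. For the upper bound, note that $\log2k=O(h^{1/d})$ and $s+1\le h\le m$. So the bound of Theorem 5.8 is $O(\ell(m/h)^{(d-1)/d})$, which is at most the stated order. ∎

For $m=Cn$ with a fixed $C>1$, the optimal expected time is thus $\Theta(\ell)$. Deterministic monotonic algorithms need $\Theta(\ell n^{(d-1)/d})$, the order found in [1]. In both statements the constants depend on $C$.

## VI. Conclusions

We have determined, up to constant factors, the optimal expected completion time of monotonic and committed target assignment in sparse environments with $d\ge2$. The result covers every number of displaced agents and spare targets. Beyond the diameter, two configurations account for the whole cost: vacancies hidden in one cluster, and vacancies scattered uniformly. Commitment multiplies the cost of the second by $\log2k$ and leaves the first unchanged.

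Several questions remain. We do not know whether the same upper bounds can be attained without waiting and revisits, inside the assignment-based motion class. Our algorithms also use knowledge of $n$ and a common clock. Finally, we have not treated dense environments, where settled agents can relay messages.
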